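# Convergence Analysis of Damped Multiplicative Updates for Regularized Non-negative Latent Factor Models under Simultaneous and Asynchronous Execution

Claude

*Autonomous unpublished manuscript*

***Abstract*—**The single latent factor-dependent, non-negative and multiplicative update (SLF-NMU) trains non-negative latent factor (NLF) models on incomplete matrices. Liu, Luo and Wang studied its convergence under sequential execution and asked whether a parallel version converges. We answer this question, assuming positive regularization constants, a positive initialization, and a positive known entry in every row and column. The unmodified rule can be attracted to a non-stationary two-cycle when all factors are updated at once. We therefore introduce a damped rule with a weight $\gamma$, which equals SLF-NMU at $\gamma=1$. Suppose that every parameter is updated at bounded intervals and that each row or column knows its own current factors. With or without linear biases, the whole sequence then converges to a Karush-Kuhn-Tucker (KKT) point a) for simultaneous updates if $0<\gamma\le1/2$, and b) for inconsistent reads delayed by at most $\tau$ steps if $0<\gamma(\tau+1)\le1/7$. Unbounded delays are covered by time-varying weights, provided that the time stamps of the reads have a known lower bound tending to infinity. None of these weights depends on the data, the rank or the regularization constants. For the unbiased model, we show that $1/2$ is the exact threshold in a), and that $1/7$ cannot be raised above $\ln2$ in b).

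***Index Terms*—**Non-negative Latent Factor Analysis, Multiplicative Update, Asynchronous Algorithm, Convergence, Łojasiewicz Inequality, High-Dimensional and Sparse Matrix

## I. Introduction

Ratings and similar interaction data form high-dimensional and sparse (HiDS) matrices, in which few entries are known. An NLF model fits the known entries by a product of two non-negative latent factor (LF) matrices, and a biased NLF (BNLF) model adds linear biases. Luo *et al.* [2], [3] train both with SLF-NMU, an adaptation of the Lee-Seung rule [4] whose cost per sweep is linear in the number of known entries.

The main theorem of Liu, Luo and Wang [1] states that SLF-NMU converges to a KKT point. Their descent argument changes one LF at a time and uses the current values of all others. They close by asking whether convergence survives in a parallel, distributed implementation. There, adjacent rows and columns may change together, and a worker may read outdated values.

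Earlier work does not settle this question. Stationarity of limit points has been studied for safeguarded updates [5], [6], for updates with an $\ell_1$ penalty [7], and for einsum factorizations [8]. Leplat [9] obtains whole-sequence convergence for a joint majorization scheme whose factors are kept away from zero. Distributed frameworks such as [10] preserve the alternating order through synchronization. Panageas *et al.* [11] observe that the unregularized Lee-Seung rule can fail when run concurrently. They propose a concurrent multiplicative weights method with a global normalization and a data-dependent step size.

Among general asynchronous methods [12]-[15], the closest result is that of Davis [13]. He proves whole-sequence convergence of asynchronous proximal gradient steps on semi-algebraic problems, with bounded delays and step sizes set by Lipschitz constants. This does not cover multiplicative updates, whose effective learning rates can vanish at the boundary. The delay-tolerant Bregman method of [16] concerns convex problems.

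Under the assumptions of Section II, this paper contributes the following.

a) We give a damped SLF-NMU and prove a descent inequality for it under stale, inconsistent reads. The weights must obey a local budget, and all constants in the inequality are absolute (Theorem 1).

b) We prove that its iterates have finite length and converge to a KKT point, with a rate, on every fair schedule that obeys this budget. The same holds with fresh reads and weights up to $1/2$ (Theorems 2 and 3).

c) For NLF models, we prove that $1/2$ is exact and that the weight for bounded delays is optimal within a factor of five. The obstruction applies to a general class of ratio-based rules (Theorem 4). Without damping, simultaneous updates at rank one can fail with probability tending to one under random initialization (Theorem 5).

Note that [1] infers convergence of the iterates from the vanishing of their successive differences, which is not sufficient. We do not rely on its theorems. The sequential statement is a special case of Theorem 3.

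Section II fixes the setting. Section III proves convergence, and Section IV proves the lower bounds. Section V discusses the results, and Section VI concludes.

## II. Preliminaries

### A. Problem Formulation

***Definition* 1.** Let $M$ and $N$ be the disjoint, finite sets of rows and columns of a non-negative matrix $Y$, and let $\Lambda$ be its set of known positions. We call the elements of $M\cup N$ *nodes* and regard each $e\in\Lambda$ as an edge with value $y_e$. The set of neighbors of a node $v$ is $\Lambda(v)$.

For $e=\{m,n\}$, a BNLF model of rank $d$ predicts

$$\hat y_e=\sum_{k=1}^d a_{m,k}x_{n,k}+b_m+c_n. \tag{1}$$

An NLF model omits $b_m$ and $c_n$. We treat both models together. Let $u=(u_i)_{i\in I}$ list all parameters, and let $u_v=(u_i)_{i\in I_v}$ be those of node $v$. The objective of [1] is

$$\varepsilon(u)=\sum_{e=\{v,w\}\in\Lambda}\ell_e(u_v,u_w)+\frac12\sum_{i\in I}\mu_iu_i^2,\qquad \ell_e=\frac12(y_e-\hat y_e)^2. \tag{2}$$

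For $i\in I_v$, the coefficient $\mu_i$ is $|\Lambda(v)|$ times $\lambda_A$, $\lambda_X$, $\lambda_B$ or $\lambda_C$, according to the type of $u_i$. A *KKT point* satisfies

$$u_i\ge0,\qquad \partial_i\varepsilon(u)\ge0,\qquad u_i\,\partial_i\varepsilon(u)=0\qquad(i\in I). \tag{3}$$

**Standing assumptions.** All regularization constants are positive, every entry of $u^0$ is positive, and every row and column of $Y$ has a positive known entry. Without the last assumption, SLF-NMU would set a node to zero and then divide zero by zero.

### B. SLF-NMU and Its Damped Form

For $i\in I_v$ and $e\ni v$, put

$$P_{i,e}=\hat y_e\,\partial_i\hat y_e,\quad Q_{i,e}=y_e\,\partial_i\hat y_e,\quad P_i=\mu_iu_i+\sum_{e\ni v}P_{i,e},\quad Q_i=\sum_{e\ni v}Q_{i,e}. \tag{4}$$

Then $\partial_i\varepsilon=P_i-Q_i$, and $P_i,Q_i>0$ when $u>0$. SLF-NMU is the rule $u_i\leftarrow u_iQ_i/P_i$. For a weight $\gamma\in[0,1]$, we define its damped form by

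$$u_i\leftarrow u_i\,\frac{\gamma Q_i+(1-\gamma)S_i}{\gamma P_i+(1-\gamma)S_i},\qquad S_i=\max\{P_i,Q_i\}. \tag{5}$$

This rule preserves positivity and uses the same two sums as SLF-NMU. The weight $\gamma=1$ gives SLF-NMU, and $\gamma=0$ leaves $u_i$ unchanged. The new value is a weighted mean of $u_i$ and $u_iQ_i/P_i$. The mean is arithmetic when the parameter decreases and harmonic when it increases.

### C. Parallel Execution

***Definition* 2.** A *schedule* assigns a weight $\gamma_i^t\in[0,1]$ to each parameter at each step $t\ge0$. Put $\gamma_v^t=\max_{i\in I_v}\gamma_i^t$, and call $v$ *active* at $t$ if $\gamma_v^t>0$.

An active node $v$ knows $u_v^t$. For each $w\in\Lambda(v)$, it holds a copy $\tilde u_w$ with an integer time stamp $\sigma_{vw}(t)\in[0,t]$. Each entry $\tilde u_j$ of this copy equals $u_j^s$ for some $s\in[\sigma_{vw}(t),t]$, where $s$ may depend on $j$. The vector $u_v^t$ and these copies form the *view* of $v$.

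Each active node obtains $u_v^{t+1}$ by applying (5), evaluated at its view, with the weights $\gamma_i^t$. Inactive nodes do not change.

A tilde will denote evaluation at a view. We call $(v,w,t)$ a *conflict* if $v$ is active at $t$, $w\in\Lambda(v)$, and $w$ is active at some step in $[\sigma_{vw}(t),t]$. We use three conditions.

**(H1) Fairness.** There are integers $0=T_0<T_1<\cdots$ and constants $0<c_1\le c_2$ such that

$$c_1\le\sum_{T_k\le t<T_{k+1}}\gamma_i^t\le c_2\qquad\text{for all }i,k.$$

Moreover, $\sigma_{vw}(t)\ge T_{k-1}$ whenever $t\ge T_k$ and $k\ge1$. We call $[T_k,T_{k+1})$ *epoch* $k$. Epoch lengths need not be bounded.

**(H2) Local budget.** For every conflict $(v,w,t)$, with $\sigma=\sigma_{vw}(t)$,

$$\sum_{s=\sigma}^t\gamma_v^s\le\beta\quad\text{and}\quad\sum_{s=\sigma}^t\gamma_w^s\le\beta,\qquad\text{where }\beta=\frac17.$$

**(H3) Fresh reads and half steps.** All time stamps satisfy $\sigma_{vw}(t)=t$, and all weights are at most $1/2$.

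Condition (H2) does not restrict updates that take part in no conflict. Bounding a sum of step sizes over a delay window is an idea of Wu *et al.* [15], whose bound involves a Lipschitz constant.

## III. Convergence Analysis of the Parallel NLF and BNLF Models

### A. An Additive Form of the Damped Update

Let $\Delta_i^t=u_i^{t+1}-u_i^t$ and $\bar u_i^t=\max\{u_i^t,u_i^{t+1}\}$. For a parameter of an active node, define

$$\omega_i^t=\frac{|\tilde P_i^t-\tilde Q_i^t|}{\tilde S_i^t}\in[0,1),\qquad D_i^t=\gamma_i^t\,\bar u_i^t\,\tilde S_i^t\,(\omega_i^t)^2. \tag{6}$$

Set both quantities to zero at inactive nodes. Write $D_v^t=\sum_{i\in I_v}D_i^t$ and $D^t=\sum_vD_v^t$.

***Lemma* 1.** For every parameter of an active node, with indices suppressed,

$$|\Delta|=\gamma\omega\bar u,\qquad \min\{u^t,u^{t+1}\}\ge(1-\gamma)\bar u,\qquad(\tilde P-\tilde Q)\Delta=-D, \tag{7}$$

$$\mu\Delta^2\le\frac{\tilde P}{u^t}\Delta^2\le\gamma D. \tag{8}$$

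***Proof of Lemma* 1.** If $\tilde Q\le\tilde P$, then (5) reads $u^{t+1}/u^t=1-\gamma\omega$. Otherwise it reads $u^t/u^{t+1}=1-\gamma\omega$. This gives (7).

In the first case $\bar u/u^t=1=\tilde S/\tilde P$. In the second, $\bar u/u^t\le1/(1-\omega)=\tilde S/\tilde P$. Hence

$$\frac{\tilde P}{u^t}\Delta^2=\gamma D\,\frac{\tilde P\bar u}{\tilde Su^t}\le\gamma D.$$

Finally, $\tilde P\ge\mu u^t$ by (4). ■

Since $\prod_s(1-\gamma_i^s)\ge1-\sum_s\gamma_i^s$, (7) has the following consequence for $t\le t'$:

$$\frac{\min\{u_i^t,u_i^{t'}\}}{\max\{u_i^t,u_i^{t'}\}}\ge1-\sum_{s=t}^{t'-1}\gamma_i^s. \tag{9}$$

### B. Convergence Analysis

We establish descent under (H2), then under (H3), and finally deduce convergence from either.

#### 1) Descent of the learning objective with stale reads

***Theorem* 1.** Assume (H2). Let $0\le h\le T\le T'$, and suppose that all time stamps used at steps $t\ge T$ are at least $h$. Then

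$$\varepsilon(u^{T'})+\frac1{12}\sum_{t=T}^{T'-1}D^t\le\varepsilon(u^T)+\frac12\sum_{s=h}^{T-1}D^s. \tag{10}$$

In particular, $\varepsilon(u^t)\le\varepsilon(u^0)$ for all $t$, and $\sum_{t\ge0}D^t\le12\,\varepsilon(u^0)$.

The proof compares the decrease that a node sees with the error caused by its copies. For $v$ active at $t$, let

$$F_v^t(x)=\sum_{e=\{v,w\}}\ell_e(x,\tilde u_w)+\frac12\sum_{i\in I_v}\mu_ix_i^2.$$

The next lemma uses the diagonal majorant of Lee and Seung [4].

***Lemma* 2.** $F_v^t(u_v^{t+1})-F_v^t(u_v^t)\le-(1-\gamma_v^t/2)D_v^t$.

***Proof of Lemma* 2.** Each $\hat y_e$ is affine in $u_v$, with non-negative coefficients and constant term. Thus $F_v^t$ is quadratic, its Hessian $H$ has non-negative entries, and $(Hu_v^t)_i\le\tilde P_i^t$. Suppress $t$. From

$$2\Delta_i\Delta_j\le\frac{u_j}{u_i}\Delta_i^2+\frac{u_i}{u_j}\Delta_j^2$$

and (8), we obtain

$$\sum_{i,j\in I_v}H_{ij}\Delta_i\Delta_j\le\sum_{i\in I_v}\frac{\tilde P_i}{u_i}\Delta_i^2\le\gamma_vD_v.$$

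By (7), the linear term in the Taylor expansion of $F_v$ is $-D_v$. ■

To account for step $t$, apply the changes in $M$ first and those in $N$ second. For $v$ active and $e=\{v,w\}$, let $u_w^\circ=u_w^t$ if $v\in M$, and $u_w^\circ=u_w^{t+1}$ if $v\in N$. Then

$$\varepsilon(u^{t+1})-\varepsilon(u^t)=\sum_{v\text{ active}}\Big(F_v^t(u_v^{t+1})-F_v^t(u_v^t)+\sum_{w\in\Lambda(v)}E_{vw}^t\Big), \tag{11}$$

where

$$E_{vw}^t=\ell_e(u_v^{t+1},u_w^\circ)-\ell_e(u_v^t,u_w^\circ)-\ell_e(u_v^{t+1},\tilde u_w)+\ell_e(u_v^t,\tilde u_w).$$

If $(v,w,t)$ is not a conflict, then $\tilde u_w=u_w^\circ$ and $E_{vw}^t=0$.

For $\eta\ge1$, define

$$Z_{v,e}^t(\eta)=\sum_{i\in I_v}\gamma_i^t(\omega_i^t)^2u_i^t\big(2\eta^2\tilde P_{i,e}^t+\eta\tilde Q_{i,e}^t\big),$$

with value zero when $v$ is inactive. By (4) and (6),

$$\sum_{e\ni v}Z_{v,e}^t(\eta)\le(2\eta^2+\eta)D_v^t. \tag{12}$$

***Proposition* 1.** Assume (H2), and let $\rho=7/6$. For a conflict $(v,w,t)$ with $e=\{v,w\}$ and $\sigma=\sigma_{vw}(t)$,

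$$|E_{vw}^t|\le\frac\beta2Z_{v,e}^t(\rho^2)+\frac{\gamma_v^t}2\sum_{s=\sigma}^tZ_{w,e}^s(\rho^3). \tag{13}$$

***Proof of Proposition* 1.** Let $U=(U_v,U_w)$ be the entrywise maximum of $(u_v^s,u_w^s)$ over $\sigma\le s\le t+1$.

a) **Comparison of the views.** By (H2) and (9), any two values of an entry during this interval differ by a factor of at most $\rho$. Hence $U_v\le\rho u_v^t$ and $U_w\le\rho\tilde u_w$.

Suppose that $w$ is active at $s\in[\sigma,t]$. Then $U_w\le\rho u_w^s$. The copy of $u_v$ that $w$ holds at $s$ is at least $u_v^s/\rho$. Indeed, this follows from (H2) and (9) if $(w,v,s)$ is a conflict, and otherwise the copy equals $u_v^s$. So $U_v$ is at most $\rho^2$ times this copy.

Every monomial of $\hat y_e$ has degree at most one in each node. The same holds for $u_i\partial_i\hat y_e$. The values of these polynomials at $U$ are therefore at most $\rho^2$ times their values at the view of $v$ at $t$. They are also at most $\rho^3$ times their values at the view of $w$ at $s$.

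Put $\Pi_i=U_i\big(2P_{i,e}(U)+Q_{i,e}(U)\big)$. It follows that

$$\begin{aligned}\Pi_i&\le u_i^t\big(2\rho^4\tilde P_{i,e}^t+\rho^2\tilde Q_{i,e}^t\big)&&(i\in I_v),\\ \Pi_j&\le u_j^s\big(2\rho^6\tilde P_{j,e}^s+\rho^3\tilde Q_{j,e}^s\big)&&(j\in I_w,\ w\text{ active at }s).\end{aligned} \tag{14}$$

b) **Expansion into monomials.** Expand $y_e\hat y_e$ and $\hat y_e^2/2$ separately into monomials $\nu=\nu'(u_v)\nu''(u_w)$ with non-negative coefficients. Let $k_i(\nu)$ be the exponent of $u_i$ in $\nu$. Put $k(\nu)=1$ for monomials of the first polynomial and $k(\nu)=2$ for those of the second. Then $k(\nu)$ bounds the degrees of both $\nu'$ and $\nu''$, and

$$\sum_\nu k(\nu)k_i(\nu)\nu(U)=\Pi_i\qquad(i\in I_v\cup I_w). \tag{15}$$

The absolute contribution of $\nu$ to $E_{vw}^t$ is

$$|\nu'(u_v^{t+1})-\nu'(u_v^t)|\;|\nu''(u_w^\circ)-\nu''(\tilde u_w)|.$$

By (7),

$$|\Delta_i^t|\le U_i\gamma_i^t\omega_i^t,\qquad |u_j^\circ-\tilde u_j|\le U_j\sum_{s=\sigma}^t\gamma_j^s\omega_j^s.$$

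The partial derivatives of a monomial are non-decreasing on the orthant. By the mean value theorem, the contribution is therefore at most

$$\nu(U)\sum_{i\in I_v}\sum_{j\in I_w}\sum_{s=\sigma}^tk_i(\nu)k_j(\nu)\,\gamma_i^t\gamma_j^s\,\omega_i^t\omega_j^s.$$

Apply $2\omega_i^t\omega_j^s\le(\omega_i^t)^2+(\omega_j^s)^2$, together with $\sum_s\gamma_j^s\le\beta$ and $\gamma_i^t\le\gamma_v^t$. The last expression is at most

$$\frac{k(\nu)\nu(U)}2\Big(\beta\sum_{i\in I_v}k_i(\nu)\gamma_i^t(\omega_i^t)^2+\gamma_v^t\sum_{s=\sigma}^t\sum_{j\in I_w}k_j(\nu)\gamma_j^s(\omega_j^s)^2\Big).$$

Summing over $\nu$ and using (15) and (14) gives (13). ■

***Proof of Theorem* 1.** Sum (11) over $T\le t<T'$, and apply Lemma 2 and Proposition 1.

Fix an edge $e=\{v,w\}$ and a step $s$. Consider the conflicts $(v,w,t)$ in this range with $\sigma_{vw}(t)\le s\le t$. If there are any, let $t_1$ be the last of their steps. All these steps lie in $[\sigma_{vw}(t_1),t_1]$, so their weights $\gamma_v^t$ sum to at most $\beta$. Hence $Z_{w,e}^s(\rho^3)$ has total coefficient at most $\beta/2$.

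We have $2\rho^4+\rho^2<5.1$ and $2\rho^6+\rho^3<6.7$. Using (12), we bound the total coefficient of each $D_v^t$ in three cases.

a) **When $h\le t<T$.** Only the second term of (13) contributes. The coefficient is at most $6.7/14<1/2$.

b) **When $T\le t<T'$ and $\gamma_v^t>\beta$.** By (H2), this update occurs in neither term of (13). The coefficient is at most $-1/2$.

c) **When $T\le t<T'$ and $\gamma_v^t\le\beta$.** The coefficient is at most

$$-1+\frac{1+5.1+6.7}{14}<-\frac1{12}.$$

This proves (10). Taking $h=T=0$ and using $\varepsilon\ge0$ gives the remaining statements. ■

#### 2) Non-increasing learning objective with simultaneous updates

***Theorem* 2.** Assume (H3). There is a constant $c>0$, depending on the instance and on $u^0$, such that

$$\varepsilon(u^{t+1})+cD^t\le\varepsilon(u^t)\qquad\text{for all }t. \tag{16}$$

The threshold $1/2$ enters through a scalar inequality.

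***Lemma* 3.** Let $r$ be the factor multiplying $u_i$ in (5). If $\gamma\le1/2$, then $P_i(r^4-1)/4\le Q_i\ln r$.

***Proof of Lemma* 3.** We drop the index $i$.

a) **When $Q\le P$.** Here $(1+Q/P)/2\le r\le1$, so $Q/P\le2r-1\le r^2$. Therefore

$$\frac{1-r^4}4=\frac{r^2}2\sinh\Big(2\ln\frac1r\Big)\ge r^2\ln\frac1r\ge\frac QP\ln\frac1r.$$

b) **When $Q>P$.** Here $(1+P/Q)/2\le1/r\le1$, so $P/Q\le(2-r)/r$. With $s=r-1\ge0$,

$$8r-(2-r)(r+1)^2(r^2+1)=2s^2+8s^3+5s^4+s^5\ge0.$$

Hence

$$\frac PQ\cdot\frac{r^4-1}4\le\frac{(2-r)(r^4-1)}{4r}\le\frac{2(r-1)}{r+1}\le\ln r.\qquad■$$

***Proof of Theorem* 2.** Put $r_i=u_i^{t+1}/u_i^t$. We bound each monomial separately, as in [17]. If $\sum_ik_i\le4$, the arithmetic-geometric mean inequality and $e^x\ge1+x$ give

$$\sum_ik_i\ln r_i\le\prod_ir_i^{k_i}-1\le\frac14\sum_ik_i(r_i^4-1).$$

Use the lower bound for the monomials of $y_e\hat y_e$ and the upper bound for those of $\hat y_e^2/2$. For the regularizer, use the identity $2(r^2-1)=(r^4-1)-(r^2-1)^2$. This yields

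$$\varepsilon(u^{t+1})-\varepsilon(u^t)\le\sum_iu_i^t\Big(P_i\frac{r_i^4-1}4-Q_i\ln r_i\Big)-\frac14\sum_i\mu_i(r_i+1)^2(\Delta_i^t)^2.$$

With $\mu_{\min}=\min_i\mu_i$, Lemma 3 now gives

$$\varepsilon(u^t)-\varepsilon(u^{t+1})\ge\frac{\mu_{\min}}4\|\Delta^t\|_2^2. \tag{17}$$

Since $\varepsilon$ is coercive, the iterates lie in a compact box. Let $L_0$ be a Lipschitz constant of $\nabla\varepsilon$ on this box. Taylor's inequality, (7) and (17) imply

$$D^t\le\varepsilon(u^t)-\varepsilon(u^{t+1})+\frac{L_0}2\|\Delta^t\|_2^2\le\Big(1+\frac{2L_0}{\mu_{\min}}\Big)\big(\varepsilon(u^t)-\varepsilon(u^{t+1})\big).\qquad■$$

#### 3) The parameter sequence converges to a KKT point

***Theorem* 3.** Consider an NLF or BNLF model under the standing assumptions. Suppose that the schedule satisfies (H1) and at least one of (H2) and (H3). Then

$$\sum_{t\ge0}\|u^{t+1}-u^t\|_1<\infty,$$

and $u^t$ converges to a KKT point $u^*$ of (2). Moreover, there is $\theta\in[1/2,1)$ such that

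$$\sup_{t\ge T_k}\|u^t-u^*\|_1=\begin{cases}O(q^k)\text{ for some }q\in(0,1),&\theta=1/2,\\[2pt] O\big(k^{-(1-\theta)/(2\theta-1)}\big),&\theta>1/2.\end{cases} \tag{18}$$

The exponent and the constants may depend on the instance and the run.

We use the following classical result.

***Lemma* 4 (Łojasiewicz [18]).** Let $\Phi$ be a real polynomial and $z^*$ a point. There are $\theta\in[1/2,1)$ and $C>0$ such that $|\Phi(z)-\Phi(z^*)|^\theta\le C\|\nabla\Phi(z)\|_2$ near $z^*$.

We apply it to $\Phi(z)=\varepsilon\big((z_i^2)_{i\in I}\big)$ along the points $z^k=\big(\sqrt{u_i^{T_k}}\big)_{i\in I}$. Define

$$W_k=\sum_{T_k\le t<T_{k+1}}D^t,\qquad V_k=\sum_{T_k\le t<T_{k+1}}\|\Delta^t\|_1.$$

Below, $C$ denotes positive constants independent of $k$.

***Proposition* 2.** Under the hypotheses of Theorem 3,

$$V_k\le C\sqrt{W_k}\quad(k\ge0),\qquad\|\nabla\Phi(z^k)\|_2^2\le C(W_{k-1}+W_k)\quad(k\ge1). \tag{19}$$

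***Proof of Proposition* 2.** By (8), $|\Delta_i^t|\le(\gamma_i^tD_i^t/\mu_{\min})^{1/2}$. The Cauchy-Schwarz inequality and (H1) give $V_k^2\le|I|c_2W_k/\mu_{\min}$.

By Theorem 1 or 2, $\varepsilon(u^t)\le\varepsilon(u^0)$. Thus all iterates and views are bounded, and all $\tilde S_i^t$ are at most some constant $S_{\max}$.

Fix $i$, and let $\mathcal J$ be the set of steps $t$ in epoch $k$ with $\sum_{T_k\le s<t}\gamma_i^s\le1/2$. Either $\mathcal J$ is the whole epoch or its weights sum to more than $1/2$. Hence $\sum_{t\in\mathcal J}\gamma_i^t\ge\min\{c_1,1/2\}$. By (9), $u_i^t\ge u_i^{T_k}/2$ on $\mathcal J$. Consequently,

$$W_k\ge\frac{u_i^{T_k}}{2S_{\max}}\sum_{t\in\mathcal J,\ \gamma_i^t>0}\gamma_i^t(\tilde P_i^t-\tilde Q_i^t)^2.$$

So some such $t$ satisfies $u_i^{T_k}(\tilde P_i^t-\tilde Q_i^t)^2\le CW_k$.

By (H1), the view at this step is within $\ell_1$ distance $V_{k-1}+V_k$ of the corresponding entries of $u^{T_k}$. Since $\partial_i\varepsilon$ is Lipschitz on bounded sets,

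$$u_i^{T_k}\big(\partial_i\varepsilon(u^{T_k})\big)^2\le CW_k+C(V_{k-1}+V_k)^2\le C(W_{k-1}+W_k).$$

The left side equals $(\partial_i\Phi(z^k))^2/4$. ■

***Proof of Theorem* 3.** By Theorem 1 or 2, $\sum_kW_k<\infty$, and there is $c>0$ with

$$\Phi(z^{k'})+c\sum_{j=k}^{k'-1}W_j\le\Phi(z^k)+\frac12W_{k-1}\qquad(1\le k\le k'). \tag{20}$$

Since $W_k\to0$, (20) implies $\limsup_k\Phi(z^k)\le\liminf_k\Phi(z^k)$. Hence $\Phi(z^k)$ has a limit $\varepsilon^*$. Put $R_k=\sum_{j\ge k}W_j$. Applying (20) at $k+1$ and letting $k'\to\infty$, we obtain

$$R_k\le C\big(|\Phi(z^{k+1})-\varepsilon^*|+W_k\big). \tag{21}$$

a) **Finite length.** The limit points of $(z^k)$ form a compact set on which $\Phi=\varepsilon^*$. Cover it by finitely many open neighborhoods from Lemma 4, and take the largest exponent $\theta$. For all large $k$,

$$|\Phi(z^k)-\varepsilon^*|^\theta\le C\|\nabla\Phi(z^k)\|_2.$$

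Raise (21) to the power $2\theta\ge1$ and apply (19). Since eventually $W_k\le1$, for large $k$ we get

$$R_k^{2\theta}\le C(W_k+W_{k+1})=C(R_k-R_{k+2}). \tag{22}$$

If some $R_k$ vanishes, the sequence is eventually constant, and finite length and (18) are immediate. Otherwise, (22) and the concavity of $x^{1-\theta}$ give

$$\sqrt{W_k}\le\sqrt{R_k-R_{k+2}}\le C\,\frac{R_k-R_{k+2}}{R_k^\theta}\le C\big(R_k^{1-\theta}-R_{k+2}^{1-\theta}\big).$$

Summing and using (19), we find $\sum_{j\ge k}V_j\le CR_k^{1-\theta}$. The sequence therefore has finite length and a limit $u^*\ge0$.

b) **Rate.** If $\theta=1/2$, then (22) shows that $R_k$ decays geometrically. If $\theta>1/2$, the convexity of $x^{1-2\theta}$ and (22) give

$$R_{k+2}^{1-2\theta}-R_k^{1-2\theta}\ge(2\theta-1)\frac{R_k-R_{k+2}}{R_k^{2\theta}}\ge\frac{2\theta-1}C.$$

Thus $R_k=O(k^{-1/(2\theta-1)})$. In both cases (18) follows from part a).

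c) **KKT conditions.** By (19), $\nabla\Phi(z^k)\to0$, so $u_i^*\partial_i\varepsilon(u^*)=0$ for all $i$. Suppose that $\partial_i\varepsilon(u^*)<0$. By (H1), all views converge to the corresponding entries of $u^*$. Hence $\tilde Q_i^t>\tilde P_i^t$ at every sufficiently late update. The positive sequence $u_i^t$ is then eventually non-decreasing, so $u_i^*>0$. This contradicts $u_i^*\partial_i\varepsilon(u^*)=0$, and (3) follows. ■

### C. Explicit Choices of the Weights

***Corollary* 1.** Suppose that every parameter is updated at least once in every $B$ consecutive steps, and has weight zero when it is not updated. The conclusions of Theorem 3 hold in each of the following cases.

a) Reads are fresh, and updates use a constant weight $0<\gamma\le1/2$.

b) The delays satisfy $t-\sigma_{vw}(t)\le\tau$, and updates use a constant weight $0<\gamma\le1/(7(\tau+1))$.

c) The time stamps satisfy $\sigma_{vw}(t)\ge h(t)$ for a given non-decreasing function $h$ with $h(t)\to\infty$. Updates use the weights constructed below, which depend only on $B$ and $h$.

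d) Reads are fresh, adjacent nodes are never active together, and updates use $\gamma=1$.

***Proof of Corollary* 1.** In a) and d), take $T_k=kB$. In b), take $T_k=k\max\{B,\tau\}$. Then (H1) holds. Case a) satisfies (H3), case b) satisfies (H2), and case d) has no conflicts.

In c), choose $T_{k+1}>T_k$ to be a multiple of $B$ with $h(T_{k+1})\ge T_k$. Give every update in epoch $k$ the weight $1/(14(T_{k+1}-T_k))$. Then (H1) holds with $c_1=1/(14B)$ and $c_2=1/14$. Each interval $[\sigma_{vw}(t),t]$ lies within two consecutive epochs, so (H2) holds. ■

Case d) includes cyclic single-parameter updates and alternating updates of rows and columns. It thus gives the sequential statement of [1] for both models.

## IV. Counterexamples and Analysis

### A. General Settings

This section concerns the NLF model. In the *$\tau$-periodic schedule*, every parameter is updated at every step, and all copies are refreshed at the multiples of $\tau+1$. Its delays are at most $\tau$. For $\tau=0$, it is the simultaneous schedule.

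It suffices to construct examples with $d=1$ and one convenient value $\lambda_A=\lambda_X=\lambda$. Indeed, for the LF matrices $A$ and $X$ and any $s_A,s_X>0$, the substitution

$$(A,X,Y,\lambda_A,\lambda_X)\mapsto(s_AA,\ s_XX,\ s_As_XY,\ s_X^2\lambda_A,\ s_A^2\lambda_X) \tag{23}$$

preserves every ratio $Q_i/P_i$. So does replacing the single column of each LF matrix by $d$ copies, each divided by $\sqrt d$.

For $L\ge2$, let $M$ and $N$ be copies of $\{1,2\}\times\{1,\dots,L\}$, and call the first coordinate the *type*. In the matrix $Y(L,y_0,y_1)$, row $(p,l)$ has the value $y_0$ in all $L$ columns of type $p$ and the value $y_1$ in column $(3-p,l)$. Its other entries are unknown. Every node has degree $L+1$. We take $\lambda=1/(L+1)$, so that all $\mu_i=1$.

### B. Impact of γ

***Definition* 3.** A *ratio rule with gain $\gamma$* is an update $u_i\leftarrow u_i\psi(\tilde Q_i/\tilde P_i)$. Here $\psi:(0,\infty)\to(0,\infty)$ is continuous, $\psi(x)=1$ exactly when $x=1$, and $\psi'(1)$ exists and equals $\gamma$.

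For $\gamma\in(0,1]$, rule (5) has gain $\gamma$. So do the familiar relaxations $\psi(x)=x^\gamma$ and $\psi(x)=1-\gamma+\gamma x$.

***Theorem* 4.** Fix $\tau\ge0$ and a ratio rule whose gain $\gamma\in(0,1]$ satisfies $(1-\gamma)^{\tau+1}<1/2$. For every $d\ge1$ and $\lambda_A,\lambda_X>0$, there are a matrix with positive known entries and a positive initialization for which the $\tau$-periodic schedule produces a non-constant periodic sequence.

***Proof of Theorem* 4.** Put $\Gamma=1-(1-\gamma)^{\tau+1}\in(1/2,1]$. Choose $L\ge2$ with $\Gamma(2L+1)>L+2$. For $\alpha\in[0,1]$, consider $Y(L,y_0,y_1)$ with

$$y_0=\alpha(L+2)/L,\qquad y_1=(1-\alpha)(L+2).$$

The iteration preserves the states in which all LFs of type $p$, in both $A$ and $X$, have a common value $\xi_p>0$. If the copies have values $\tilde\xi$, the ratio at type $p$ is $g_p(\tilde\xi)/\xi_p$, where

$$g_p(\xi)=\frac{(L+2)\big(\alpha\xi_p+(1-\alpha)\xi_{3-p}\big)}{L\xi_p^2+\xi_{3-p}^2+1}. \tag{24}$$

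Use the coordinates $z_p=\ln\xi_p$, and put $G_\alpha(z)=(\ln g_1,\ln g_2)$. Then $G_\alpha(z)=J_\alpha z+O(\|z\|^2)$ near zero, uniformly in $\alpha$. The matrix $J_\alpha$ is symmetric. Its eigenvalues on $(1,1)$ and $(1,-1)$ are, respectively,

$$1-\frac{2(L+1)}{L+2}\qquad\text{and}\qquad2\alpha-1-\frac{2(L-1)}{L+2}.$$

Both are at most $1/2$. Hence $\|z-G_\alpha(z)\|_2\ge\|z\|_2/2-O(\|z\|_2^2)$. On a small disk independent of $\alpha$, the only fixed point of $G_\alpha$ is therefore zero.

Let $\Theta_\alpha$ be the map of one round of $\tau+1$ steps. It is jointly continuous in $(\alpha,z)$, fixes zero, and is differentiable there. One step linearizes to $z\leftarrow(1-\gamma)z+\gamma J_\alpha\tilde z$, and $\tilde z$ is constant during a round. Thus

$$\Theta_\alpha'(0)=(1-\Gamma)\,\mathrm{Id}+\Gamma J_\alpha,$$

with eigenvalues

$$\kappa_+=1-2\Gamma\frac{L+1}{L+2},\qquad\kappa_-(\alpha)=1-2\Gamma\Big(1-\alpha+\frac{L-1}{L+2}\Big).$$

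We have $|\kappa_+|<1$ and $|\kappa_-(1)|<1$, while $\kappa_-(0)<-1$ by the choice of $L$.

The derivative at zero of $z\mapsto z-\Theta_\alpha(\Theta_\alpha(z))$ has determinant $(1-\kappa_+^2)(1-\kappa_-(\alpha)^2)$. This is negative at $\alpha=0$ and positive at $\alpha=1$.

We use two standard properties of the Brouwer degree [19]. First, on every sufficiently small disk around a zero with non-singular derivative, a continuous map has no other zero, and its degree is the sign of the determinant. Second, the degree is constant along a homotopy with no zero on the boundary.

It follows that every sufficiently small circle around zero contains a point $z$ with $\Theta_\alpha(\Theta_\alpha(z))=z$ for some $\alpha\in(0,1)$. The run started at this point is periodic. If it were constant, all ratios would equal one, so $G_\alpha(z)=z$. This was excluded above. The reductions of Section IV-A give general $d$, $\lambda_A$ and $\lambda_X$. ■

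***Corollary* 2.** Consider rule (5) with a constant weight $\gamma\in(0,1]$, on NLF instances satisfying the standing assumptions.

a) At each rank $d$, the simultaneous schedule converges for all instances and initializations if and only if $\gamma\le1/2$.

b) At rank one, the $\tau$-periodic schedule converges for all instances and initializations if and only if $(1-\gamma)^{\tau+1}\ge1/2$.

c) At each rank, consider all schedules with bounded update intervals and delays at most $\tau$. For convergence of all runs, $\gamma(\tau+1)\le1/7$ is sufficient and $\gamma(\tau+1)\le\ln2$ is necessary.

***Proof of Corollary* 2.** Necessity follows from Theorem 4, using $1-\gamma\le e^{-\gamma}$ in c). Corollary 1 gives sufficiency in a) and c).

At rank one, $\tilde Q_i/\tilde P_i=g_i/u_i$, where $g_i$ depends only on the copies. Throughout a round, (5) therefore reads

$$u_i\leftarrow(1-\gamma)u_i+\gamma g_i\quad\text{if }g_i\le u_i,\qquad\frac1{u_i}\leftarrow\frac{1-\gamma}{u_i}+\frac\gamma{g_i}\quad\text{otherwise}.$$

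Each parameter moves monotonically toward $g_i$. One round is thus exactly one simultaneous step of weight $\Gamma=1-(1-\gamma)^{\tau+1}$. If $\Gamma\le1/2$, the endpoints of the rounds converge to a KKT point by Corollary 1. Monotonicity within each round gives the same limit for the whole sequence. ■

### C. Random Initialization without Damping

The cycles of Theorem 4 need not be attracting. For the unmodified rule, failure also occurs under the uniform initializations used in [1].

***Theorem* 5.** Let $d=1$ and $\lambda_A,\lambda_X,\delta>0$. There is $q\in(0,1)$ with the following property. For every $K\ge1$, there is a $4K\times4K$ matrix, with three known entries in each row and column and satisfying the standing assumptions, on which simultaneous SLF-NMU converges with probability at most $q^K$. Here the initial LFs are independent and uniform on $(0,\delta)$.

***Proof of Theorem* 5.** On $Y(2,0,2)$ with $\lambda=1/3$, one simultaneous step is

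$$a_{p,l}\leftarrow\frac{2x_{3-p,l}}{x_{p,1}^2+x_{p,2}^2+x_{3-p,l}^2+1}, \tag{25}$$

together with the same formula with $a$ and $x$ exchanged. The subscripts here label nodes. This map extends smoothly to $\mathbb R^8$.

Let $u[p;s]$ be the point whose entries of type $p$ equal $s$ and whose other entries vanish. The map sends $u[p;s]$ to $u[3-p;\,2s/(1+s^2)]$. Thus $u[1;1]$ and $u[2;1]$ form a two-cycle. Neither is a KKT point, because $\partial_i\varepsilon=3$ at their positive entries.

At $u[p;1]$, each output of type $3-p$ has zero gradient. Each output of type $p$ has exactly one non-zero partial derivative, equal to $2/3$. The Jacobian therefore has $\ell_\infty$ operator norm $2/3$ at both points. So the cycle is attracting, and its basin is open.

For $0<s\le1$, the iterates of $s\mapsto2s/(1+s^2)$ increase to one. Hence the basin contains $u[1;s]$ for arbitrarily small $s>0$. Being open, it meets every cube $(0,\delta)^8$ in a set of positive measure. This remains true after (23).

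Place $K$ copies of the rescaled matrix along the diagonal, and leave all other entries unknown. The blocks evolve independently, and each fails to converge with the same positive probability. ■

### D. Summary

Table I collects the conditions for convergence of all runs with a constant weight $\gamma\in(0,1]$. The necessary conditions are proved for NLF models.

**TABLE I.** Conditions on the weight in rule (5)

| Schedule | Models | Sufficient | Necessary |
|---|---|---|---|
| Simultaneous | NLF, BNLF | $\gamma\le1/2$ | $\gamma\le1/2$ |
| Delays at most $\tau$, bounded update intervals | NLF, BNLF | $\gamma(\tau+1)\le1/7$ | $\gamma(\tau+1)\le\ln2$ |
| $\tau$-periodic | NLF, $d=1$ | $(1-\gamma)^{\tau+1}\ge1/2$ | $(1-\gamma)^{\tau+1}\ge1/2$ |

## V. Discussions

### A. Connections with Earlier Analyses

Several ingredients are established techniques. Charging delay errors to earlier progress is standard in asynchronous optimization [12]-[15]. The passage from a Łojasiewicz inequality to finite length and rates follows [20], [21], and Davis [13] applies it with delays. The substitution $u_i=z_i^2$ is classical for replicator dynamics [22]. The sign argument in part c) of the proof of Theorem 3 is well known for convergent multiplicative sequences [1], [5]. Theorem 4 uses the usual change-of-degree argument of bifurcation theory [19].

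Failure of concurrent updates without regularization appears in [11]. Theorem 5 shows that neither regularization nor random initialization prevents such failure.

### B. Theoretical Achievements

To our knowledge, Theorem 3 is the first whole-sequence KKT theorem for a multiplicative factorization algorithm with stale reads and data-independent weights. We are also not aware of an earlier proof of the thresholds in Corollary 2.

The key step is Proposition 1. Rule (5) limits relative changes in both directions, so the two endpoints of an edge see comparable values of every monomial. The maximum $S_i$ then controls both the positive and the negative monomials in (12). This removes the node degrees, the rank and the scale of $Y$ from the admissible weights. Lipschitz constants occur in the proofs of Theorems 2 and 3, but the algorithm never uses them.

### C. Local or Global Convergence

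The convergence theorem holds from every positive initialization. Its limit is a first-order point and need not be a minimizer. The exponent in (18) is not explicit. Positive regularization is used for boundedness and in (8), so the unregularized case is not covered. The results concern convergence and do not establish a wall-clock speedup.

## VI. Conclusions

Under the standing assumptions, the parallelization question of [1] has a two-part answer. Unmodified SLF-NMU need not converge when adjacent rows and columns are updated together. Its damped form (5) converges to a KKT point for both NLF and BNLF models on every fair schedule that satisfies (H2) or (H3). For NLF models, the simultaneous threshold is exactly $1/2$, and the weight for bounded delays is optimal within the factor $7\ln2<5$. The exact constant for arbitrary delayed schedules remains open.
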